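# Fade-out and slow rates for Poisson Approximate Likelihoods in epidemics started by index cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poisson Approximate Likelihoods (PALs) are known to give consistent estimators for stochastic compartmental models when a positive fraction of the population is infected at the start. We study outbreaks started by a fixed number of index cases in each of several communities of size $n$. Two numbers govern the maximum PAL estimator: the growth factor $\rho$ of the epidemic, and the growth factor $\sigma$ of its unreported chains of transmission. In an identifiable model, the estimator is consistent however many of the outbreaks fade out, provided one takes off, if and only if $\sigma\le1$. When none fades out it is consistent for every $\sigma$. Its error is then $O(n^{-1/2})$ if $\sigma^2<\rho$, and $O(n^{-\kappa})$ with $\kappa=1-\log\sigma/\log\rho$ if $\sigma^2>\rho$. For the SIR model with incidence data, $\sigma\le1$ says that the reporting probability is at least the herd immunity threshold, and the slow rate is exact for all but finitely many reporting probabilities. Changing one coefficient in the update step removes both defects at no extra cost.

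## 1 Introduction

The likelihood of a partially observed stochastic compartmental model is a sum over all histories of the population, and is usually too expensive to compute. Whitehouse, Whiteley and Rimella [13] replace it by the Poisson Approximate Likelihood, a recursion whose cost does not depend on the population size $n$. They prove that its maximiser is consistent as $n\to\infty$.

Their reasons for preferring stochastic models to differential equations include fade-out, extinction and lack of synchrony. These phenomena are absent from the limit they analyse, in which the time horizon is fixed and every compartment occupied at time zero holds order $n$ individuals. Their two influenza examples, in contrast, start from one and four infectives. An outbreak of that kind either dies out or takes off after a random delay. We ask whether the PAL remains consistent in this setting, and at what rate.

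As a simple example, take the SIR model with transmission rate $\beta$, in which an infective remains infective for another step with probability $a$. Each new infection is reported with probability $q$, and $y_t$ counts the reports at time $t$. Early on, the number of infectives grows by the factor $\rho=a+\beta$ per step, and the PAL's estimate of it obeys
$$\hat I_t\approx\sigma\hat I_{t-1}+y_t,\qquad \sigma=a+(1-q)\beta .$$
The filter corrects the reported share of its forecast and keeps the unreported share. If $\sigma>1$, it therefore forecasts a large epidemic even when no case is ever reported. When there is a large epidemic, the filter's early errors grow like $\sigma^t$ and compete with sampling noise of size $\rho^{t/2}$.

With $R_0=\beta/(1-a)$, the equations $\sigma=1$ and $\sigma^2=\rho$ define two reporting probabilities,
$$q_1=1-\frac1{R_0},\qquad q_2=\frac{\sqrt\rho}{1+\sqrt\rho}\,q_1. \tag{1.1}$$
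Suppose $(\beta,a,q)$ is estimated from several communities, at least one of which has a large outbreak. Our results give the following picture.

| Reporting probability | Every outbreak takes off | Some outbreaks fade out |
|---|---|---|
| $q>q_1$ | error $O(n^{-1/2})$ | error $O(n^{-1/2})$ |
| $q_2<q<q_1$ | error $O(n^{-1/2})$ | inconsistent if enough fade out |
| $q<q_2$ | error $O(n^{-\kappa})$, $\kappa<1/2$, generically exact | inconsistent if enough fade out |

Just below $q_1$, one fade-out beside one large outbreak is already enough for inconsistency.

Section 3 defines the models and section 4 the filter. Section 5 states the theorems. Section 6 repairs the filter, and section 7 gives examples. All proofs are in the appendix.

## 2 Connections to the literature

**Approximate likelihoods.** Multinomial approximate filters were proposed in [14] and the PAL in [13]. Consistency was extended to individual-based models in [9]. Asymptotically exact filtering under over-dispersed reporting was proved in [12]. The limit theorems in [9, 12, 13] have a fixed horizon and a macroscopic initial condition, and give no rate for the estimator. Hao, Abkemeier and Ionides [5] compare the PAL numerically with the particle filter. Ball and Neal [1] obtain fast likelihoods for emerging epidemics by a different route, using birth–death processes. We know of no earlier theorem on PAL estimators for outbreaks started by index cases.

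**Small initial populations.** A population started by a few individuals follows its deterministic limit after a random time shift [2], and in discrete time from a random initial condition [3]. Lemma 2 below is a version of this known principle, proved with the bounds we need. The comparison of $\sigma^2$ with $\rho$ has the same mechanism as the Kesten–Stigum threshold for multitype branching processes [7]. Here, however, $\sigma$ belongs to the filter. It is not a second eigenvalue of the epidemic, and the transition occurs with a single type of infective.

**Observation-driven recursions.** Quasi-likelihood theory for stationary time series usually assumes that the filter forgets its initial condition [11]. The analogue here is $\sigma<1$, and our results describe what happens on both sides of it. The repair in section 6 interpolates between the PAL and the practice of dividing reported counts by the reporting probability, as in the TSIR method [4].

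## 3 Models

### 3.1 Notation

Vectors are columns, and inequalities between vectors or matrices are entrywise. We write $|\cdot|$ for the sum of the absolute values of the entries, $\operatorname{spr}$ for spectral radius, $e_1$ for the first unit vector, and $k_+=\max(k,0)$. Put $\phi(x)=(1-e^{-x})/x$, with $\phi(0)=1$.

### 3.2 Latent compartmental model

A community has $n$ individuals, a susceptible compartment, $m$ infected compartments and an absorbing removed compartment. The susceptible and infected counts are $S_t$ and $I_t\in\mathbb N_0^m$. The vector $I_0\ne0$ is known and does not depend on $n$, and $S_0=n-|I_0|$.

Given the past, individuals move independently. A susceptible is infected at time $t$ with probability $1-\exp(-b^\top I_{t-1}/n)$, where $b\geq0$, and enters infected compartment 1. An individual in infected compartment $j$ moves to infected compartment $k$ with probability $P^{(k,j)}$, and is otherwise removed. Thus
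$$\mathbb E[I_t\mid\text{past}]=A(u_{t-1})I_{t-1},\qquad A(u)=P+u\,e_1b^\top,\qquad u_t=\frac{S_t}{n}\,\phi\Big(\frac{b^\top I_t}{n}\Big).$$
This subclass of the model in [13] contains SIR and SEIR, with any number of latent, asymptomatic or hospital stages.

**SIR example.** Take $m=1$, $b=\beta>0$ and $P=a\in(0,1)$.

### 3.3 Observation model

A *channel* is a nonempty set of possible transitions with a common destination. Each transition in it is an infection or a move by an infected individual, where staying put counts as a move. We fix disjoint channels $\ell=1,\dots,p$. Each transition in channel $\ell$ is reported independently with probability $q^{(\ell)}$, and $y_t^{(\ell)}$ counts the reports at time $t$. Then
$$\mathbb E[y_t\mid\text{past}]=M(u_{t-1})I_{t-1}$$
for a nonnegative matrix $M(u)$ that is affine in $u$.

A channel with one transition gives *incidence data*. A channel containing all transitions into an infected compartment gives *prevalence data*.

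We observe a fixed number $J$ of independent, identically distributed communities at times $1,\dots,T$. The horizon $T=T_n\le\infty$ satisfies $T_n/\log n\to\infty$, so that it covers whole outbreaks. An outbreak is *major* if it has more than $\log n$ reports, and *minor* otherwise. Let $J_+$ and $J_-$ be the numbers of each kind.

## 4 Filtering recursions and Poisson Approximate Likelihoods

The PAL predicts all flows between compartments from the current intensities. It then multiplies the predicted flows in channel $\ell$ by $1-q^{(\ell)}$ and adds $y_t^{(\ell)}$ to their destination.

We allow a general *gain* $g^{(\ell)}\in(0,1)$. The flows are multiplied by $1-g^{(\ell)}$, and $w^{(\ell)}y_t^{(\ell)}$ is added, where $w^{(\ell)}=g^{(\ell)}/q^{(\ell)}$. The PAL is the case $g=q$.

Let $L^{(k,\ell)}=w^{(\ell)}$ if channel $\ell$ leads to infected compartment $k$, and $L^{(k,\ell)}=0$ otherwise. Put
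$$H(u)=A(u)-LM(u).$$
This is $A(u)$ with the contribution of channel $\ell$ multiplied by $1-g^{(\ell)}$. Write $\hat S_t,\hat I_t$ for the filtering intensities, and $\hat N_t$ for the total intensity including the removed compartment.

> **Algorithm 1** (one community). Start from $(\hat S_0,\hat I_0,\hat N_0)=(S_0,I_0,n)$. For $t\ge1$:
>
> 1. $\hat u_{t-1}=(\hat S_{t-1}/\hat N_{t-1})\,\phi(b^\top\hat I_{t-1}/\hat N_{t-1})$
> 2. $\mu_t=M(\hat u_{t-1})\hat I_{t-1}$
> 3. $\hat S_t=\hat S_{t-1}-\hat u_{t-1}b^\top\hat I_{t-1}$
> 4. $\hat I_t=H(\hat u_{t-1})\hat I_{t-1}+Ly_t=A(\hat u_{t-1})\hat I_{t-1}+L(y_t-\mu_t)$
> 5. $\hat N_t=\hat N_{t-1}+w^\top(y_t-\mu_t)$

For $g=q$ this is Algorithm 1 of [13] for prevalence data and Algorithm 2 of [13] for incidence data, including their normalisation by total intensity.

The approximate likelihood treats the $y_t^{(\ell)}$ as conditionally Poisson with means $\mu_t^{(\ell)}$. Up to a term free of parameters, its negative logarithm is the *deviance*
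$$D=\sum_{t\le T}\sum_\ell d\big(y_t^{(\ell)},\mu_t^{(\ell)}\big),\qquad d(y,\mu)=y\log(y/\mu)-y+\mu,\qquad d(0,\mu)=\mu.$$

## 5 Consistency and rates of maximum PAL estimators

### 5.1 Notation and definitions

Let $b,P,q,g$ depend on $\theta\in\Theta$, and let $\theta^*$ generate the data. The estimator $\hat\theta_n$ is any measurable minimiser of the sum of the $J$ deviances. Define
$$\rho(\theta)=\operatorname{spr}A(1),\qquad\sigma(\theta)=\operatorname{spr}H(1).$$
Without an argument, $\rho$ and $\sigma$ denote the values at $\theta^*$. For the PAL, $\sigma$ is the factor by which the epidemic would grow if individuals were removed as soon as they were reported.

A *wave* for $\theta$ is a sequence $(s_k,i_k)_{k\in\mathbb Z}$ in $[0,1]\times\mathbb R^m_{\ge0}$, with $i\not\equiv0$, that tends to $(1,0)$ as $k\to-\infty$ and satisfies
$$s_k=s_{k-1}e^{-b^\top i_{k-1}},\qquad i_k=A(\bar u_{k-1})i_{k-1},\qquad \bar u_k=s_k\phi(b^\top i_k). \tag{5.1}$$
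Its *report curve* is $\bar y_k=M(\bar u_{k-1})i_{k-1}$. Let $\Theta^*$ be the set of parameters that share a report curve with $\theta^*$.

A *variation* of a wave is a solution $(d\theta,ds_k,di_k)$ of the linearisation of (5.1) such that $ds_k\to0$ as $k\to-\infty$ and $|di_k|=O((1+|k|)|i_k|)$. It induces a variation $d\bar y_k$ of the report curve.

We say that $X_n$ is $o_{\mathbb P}(\cdot)$ or $O_{\mathbb P}(\cdot)$ *on* an event if this holds for $X_n$ times the indicator of that event.

### 5.2 Assumptions

**Assumption 1.** $\Theta$ is a compact subset of a Euclidean space, and $b,P,q,g$ are continuously differentiable on a neighbourhood of it. On $\Theta$, the entries of $q$ and $g$ lie in $(0,1)$, and the supports of $b$, $P$ and the vector of removal probabilities are constant.

**Assumption 2.** On $\Theta$, $\operatorname{spr}P<1$ and $A(1)$ is primitive. Some channel leads to an infected compartment, and $\rho>1$.

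**Assumption 3.** $\theta^*$ is interior to $\Theta$ and $\Theta^*=\{\theta^*\}$. Every variation of a wave for $\theta^*$ with $d\bar y\equiv0$ has $d\theta=0$.

Assumptions 1 and 2 give $\sigma<\rho$ by Perron–Frobenius theory. They also imply that each outbreak is major with a limiting probability strictly between 0 and 1. Assumption 3 is global and local identifiability.

### 5.3 Main theorems and outline of the proofs

**Laws of large numbers.** A minor outbreak has $O_{\mathbb P}(1)$ cases. A major outbreak, scaled by $n$ and viewed near time $\log n/\log\rho$, converges along subsequences to a random wave.

**Filtering intensities.** An induction over time loses a constant at each step, which is too much over $\log n$ steps. Lemma 3 instead bounds the *relative* error of the filter, uniformly in time and in $\theta$. Its remainder term is the noise propagated through the matrices $H$.

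**Deviance.** In a major outbreak the deviance is at most $Cn|\theta-\theta^*|^2+o(n)$, both near $\theta^*$ and wherever $\sigma(\theta)<1$. In a minor outbreak it is at least $cn(\sigma(\theta)-1)-o(n)$. Comparing this quadratic cost with this linear cost gives the first threshold.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) On $\{J_-=0\}$, $\operatorname{dist}(\hat\theta_n,\Theta^*)=o_{\mathbb P}(1)$.*

*(b) If $\sigma\le1$, the same holds on $\{J_+\ge1\}$.*

*(c) Suppose $\{\theta\in\Theta:\sigma(\theta)<1\}$ is nonempty, and let $\Delta_*$ be its distance from $\theta^*$. There is a constant $C_1$, independent of $\theta^*$ and $J$, such that on $\{J_-\ge1\}$,*
$$\sigma(\hat\theta_n)\le1+C_1\Delta_*^2\,\frac{J_+}{J_-}+o_{\mathbb P}(1).$$

**Corollary 1.** *In the setting of Theorem 1(c), let $\Theta^*=\{\theta^*\}$. Then $\hat\theta_n$ is consistent on $\{J_+\ge1\}$ for every $J$ if and only if $\sigma\le1$. Consistency fails already for $J=2$ if $\sigma>1$ and $\theta^*$ is close enough to an interior point of $\Theta$ at which $\sigma(\cdot)=1$ and $\nabla\sigma(\cdot)\neq0$.*

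**Rates.** At the peak of a major outbreak, the propagated noise has size at most of order $n\varepsilon_n$, where
$$\varepsilon_n=\begin{cases}n^{-1/2},&\sigma^2<\rho,\\ n^{-1/2}\log n,&\sigma^2=\rho,\\ n^{-\kappa},\quad\kappa=1-\log\sigma/\log\rho,&\sigma^2>\rho.\end{cases}$$

**Theorem 2.** *Let Assumptions 1–3 hold. Then $\hat\theta_n-\theta^*=O_{\mathbb P}(\varepsilon_n)$ on $\{J_-=0\}$. If $\sigma<1$, the same holds on $\{J_+\ge1\}$.*

**Theorem 3.** *Consider the PAL for the SIR model with reported infections and $\theta=(\beta,a,q)$. Fix $I_0$ and $\beta^*,a^*$ with $R_0>1$. For all but finitely many $q^*\in(0,q_2)$, for every $J$, and for every compact $\Theta\subset(0,\infty)\times(0,1)^2$ with $\theta^*$ in its interior, $\hat\theta_n-\theta^*$ is not $o_{\mathbb P}(n^{-\kappa})$ on $\{J_-=0\}$. In particular, the estimator is not $\sqrt n$-consistent.*

**Identifiability.** For SIR, the identifiability conditions hold with all three parameters unknown.

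**Proposition 1.** *In the SIR model with $\theta=(\beta,a,q)$, $\rho>1$, and either reported infections or prevalence data, $\Theta^*=\{\theta^*\}$. Assumption 3 holds whenever $\theta^*$ is interior.*

## 6 Dealing with low reporting probabilities

The proofs work community by community, so discarding the minor outbreaks restores consistency. Theorem 3 shows that this does not restore the rate. Both defects arise because the PAL ties its gain to the reporting probability.

**Corollary 2.** *Consider SIR with reported infections, or SEIR with reported $S\to E$ or $E\to I$ transitions. Run Algorithm 1 with a constant gain $g\in(0,1)$ such that $g>1-1/\max_\Theta R_0$. Under Assumptions 1–3, $\hat\theta_n-\theta^*=O_{\mathbb P}(n^{-1/2})$ on $\{J_+\ge1\}$, for every $J$ and every reporting probability.*

Indeed, in these models $\sigma(\theta)<1$ is equivalent to $(1-g)R_0(\theta)<1$, so Theorem 2 applies. The failures in Corollary 1 and Theorem 3 therefore come from the approximation, and not from a lack of information in the data.

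## 7 Discussion and examples

### 7.1 SIR with incidence data

For the PAL, $\sigma=\rho-q\beta$, which gives (1.1). Take $a=0.7$ and $\beta=0.6$, so that $R_0=2$, $q_1=0.5$ and $q_2\approx0.27$. If one infection in ten is reported, then $\kappa\approx0.18$. At that rate, halving the error needs a population about 47 times larger. Any gain $g>0.5$ gives the rate $n^{-1/2}$.

### 7.2 SIR with prevalence data

Here $\sigma=(1-q)\rho$, so the thresholds are $q=1-\rho^{-1}$ and $q=1-\rho^{-1/2}$. The boarding school example of [13] uses this model with one index case. Its simulation study has $\beta=2$, $a=e^{-1/2}$ and $q=0.8$. This gives $\sigma\approx0.52$, on the favourable side of both thresholds.

### 7.3 Opportunities for further research

Our results concern one susceptible class, a fixed number of communities, and data that are neither aggregated in time nor over-dispersed. The lower bound on the rate is proved for SIR only. We have not determined whether its exceptional set is empty, or whether a single fade-out causes inconsistency for every $\sigma>1$.

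## A Proofs and supporting results for section 5

Assumptions 1 and 2 hold throughout, and $n$ is large. Sections A.1–A.4 concern one community. The positive constants $c,C$ depend only on the model, $I_0$ and $\Theta$. In particular they do not depend on $n,t,\theta,\theta^*$ or $J$.

### A.1 Preliminaries

For $t\ge1$, let $\zeta_t$ be $(S_t,I_t,y_t)$ minus its conditional mean given the past. Put $\zeta_0=(0,I_0,0)$, and write $\zeta^I_t$ for the middle block. Each coordinate of $\zeta_t$ is a centred sum of conditionally independent Bernoulli variables. This and the disjointness of the channels give
$$\mathbb E\big[|\zeta_t|^2\mid\text{past}\big]\le C|I_{t-1}|,\qquad |y_t|\le|I_{t-1}|+|I_t|. \tag{A.1}$$
Put $z_0=I_0$ and $z_t=Ly_t$. Let $t^\dagger$ be the first time at which $I_t=0$.

**Lemma 1.** *There are events $\mathcal E_n$ with $\mathbb P(\mathcal E_n)\to1$ on which, for all $\theta$ and $t$,*
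$$\sum_s\big(|I_s|+|y_s|+|\hat I_s|+|\mu_s|\big)\le Cn,\qquad c\le u_t,\hat u_t\le1,\qquad cn\le \hat S_t+c(S_0-\hat S_t)\le\hat N_t\le Cn .$$

*Proof.* Let $\mathcal E_n=\{\sum_t|I_t|\le Cn,\ S_\infty\ge cn\}$. The sum is bounded by a total of $n$ independent infected periods with uniformly geometric tails. As in [10], give each susceptible an independent unit exponential threshold. A susceptible escapes infection if its threshold exceeds $\sum_tb^\top I_t/n$. Hence $\mathbb P(\mathcal E_n)\to1$ for suitable constants.

Summing $\hat I_t\le P\hat I_{t-1}+(\hat S_{t-1}-\hat S_t)e_1+z_t$ gives
$$\sum_t|\hat I_t|\le C\Big(S_0-\hat S_\infty+\sum_t|z_t|\Big). \tag{A.2}$$
This proves the first bound and $\hat N_t\le Cn$.

Of any intensity leaving $\hat S$, a fraction at least $c$ follows a fixed shortest path to the removed compartment, survives the updates on the way, and stays there. This gives the lower bound on $\hat N_t$. Finally $\hat S_t=S_0\exp(-\sum_{s<t}b^\top\hat I_s/\hat N_s)\ge cn$, so $\hat u_t\ge c$. ∎

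Put $\Phi_{t,j}=H(\hat u_{t-1})\cdots H(\hat u_j)$, with $\Phi_{t,t}$ the identity. Since $H(\hat u)\le H(1)$, whose Perron vectors are positive and continuous in $\theta$,
$$\hat I_t=\sum_{j=0}^t\Phi_{t,j}z_j,\qquad|\Phi_{t,j}|\le C\sigma(\theta)^{t-j}. \tag{A.3}$$

On $\mathcal E_n$, all the matrices $A(u_t)$ and $H(\hat u_t)$ have the same primitive support, with nonzero entries in $[c,C]$. Choose $m_0$ such that every product of $m_0$ of them is positive. Splitting off the rightmost $m_0$ factors, when there are that many, shows that the column sums of $\Phi_{t,j}$ are comparable with one another. Thus
$$|\Phi_{t,j}x|\ge c\,|\Phi_{t,j}|\,|x|\qquad(x\ge0). \tag{A.4}$$
Also, changing $t$ or $j$ by one changes $|\Phi_{t,j}|$ by a bounded factor.

Every row of $M$ is nonzero, and every report comes from a chain of possible transitions starting at an index case. Hence
$$\mu_t^{(\ell)}\ge c\,|\hat I_{t-m_0-1}|\quad(t>m_0),\qquad \mu_t^{(\ell)}\ge c^t\quad\text{if }y_t^{(\ell)}>0. \tag{A.5}$$

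### A.2 Laws of large numbers

Let $\tau=\lfloor\log n/\log\rho\rfloor$. Put $\varsigma_*=\sigma$ if $\sigma^2\ge\rho$, and otherwise fix $\varsigma_*\in(\max(\sigma,1),\sqrt\rho)$.

The *branching process* is the model in which the number of new infections is Poisson with mean $b^\top I_{t-1}$. Let $r$ and $\tilde r$ be right and left Perron vectors of $A(1)$ at $\theta^*$, with $\tilde r^\top r=1$. We use the following classical result [6, 8]. A multitype Galton–Watson process with primitive mean matrix, Perron root $\rho>1$ and finite offspring variances survives with positive probability. Moreover $\rho^{-t}\tilde r^\top I_t$ converges almost surely to a limit $W$, which is positive almost surely on survival.

From now on $Z$ denotes a finite random variable that may change from line to line. It does not depend on $n$, $t$, $k$ or, unless $\theta$ has been fixed, on $\theta$.

**Lemma 2.** *Every sequence of population sizes has a subsequence along which the outbreaks and the branching process can be coupled so that the following holds almost surely. The event $\mathcal E_n$ occurs for large $n$, and each $(I_t,y_t)$ eventually equals its branching counterpart.*

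*(i) On extinction, the outbreak is eventually minor, and $t^\dagger+\sum_t|y_t|\le Z$.*

*(ii) On survival, the outbreak is eventually major, and $n^{-1}(S,I,y)_{\tau+k}\to(s_k,i_k,\bar y_k)$ for each $k$, for some wave for $\theta^*$. There are deterministic $\bar s\in(s_\infty,1)$ and $\lambda<1$ with $\operatorname{spr}A(\bar s)<\lambda^2$, such that*
$$|\zeta_t|\le Z(1+t)^2\rho^{t/2},\qquad |I_t|+|y_t|\le Z\rho^t,\qquad \sum_{j\le\tau}\varsigma_*^{\tau-j}|\zeta_j|\le Zn\varepsilon_n, \tag{A.6}$$
$$|\zeta_{\tau+k}|\le Z\sqrt n\,\lambda^k,\qquad|I_{\tau+k}|+|y_{\tau+k}|\le Zn\lambda^k\qquad(k\ge0), \tag{A.7}$$
$$\min_\ell y_t^{(\ell)}\ge\rho^t/Z\qquad(Z\le t\le\tau-Z). \tag{A.8}$$
*In particular $t^\dagger\le Z\log n$.*

*Proof.* Since $u_t\le1$, we have $\mathbb E|I_t|\le C\rho^t$ and $\mathbb E|\zeta_t|\le C\rho^{t/2}$. Therefore
$$\sum_t(1+t)^{-2}\rho^{-t/2}|\zeta_t|\qquad\text{and}\qquad(n\varepsilon_n)^{-1}\sum_{j\le\tau}\varsigma_*^{\tau-j}|\zeta_j|$$
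have bounded expectations. The finite-dimensional laws of $(I_t,y_t)$ converge to those of the branching process, by the Poisson limit of the binomial distribution. The scaled and shifted path lies in a compact product space.

Apply the theorems of Prokhorov and Skorokhod jointly to these objects and the indicator of $\mathcal E_n$. This gives the coupling, part (i), and the two bounds on $\zeta$ in (A.6). The remaining bound in (A.6) follows from $|I_t|\le C\sum_{j\le t}\rho^{t-j}|\zeta_j|$ and (A.1).

Since $n-S_t\le\sum_{s\le t}|I_s|$, we have $1-u_t\le Z\rho^t/n$. Thus $I_t=A(1)I_{t-1}+\zeta_t^I+O(Z\rho^{2t}/n)$. The matrices $\rho^{-t}A(1)^t$ converge geometrically to $r\tilde r^\top$, so for some $\alpha<1$,
$$|\rho^{-t}I_t-W_nr|\le Z(\alpha^t+\rho^t/n),\qquad W_n=\sum_{j\ge0}\rho^{-j}\tilde r^\top\zeta^I_j .$$
Dominated convergence gives $W_n\to W$. On survival this proves (A.8), and shows that the limit of the shifted path is nontrivial. That limit satisfies (5.1) because $\zeta_{\tau+k}/n\to0$, and by (A.6) it is a wave.

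Let $v=\sum_ki_k$ and $h=b^\top v=-\log s_\infty$. Summing (5.1) gives $v=Pv+(1-s_\infty)e_1$. Hence $h$ is the unique positive root of
$$h=R_0(1-e^{-h}),\qquad R_0=b^\top(\mathrm{Id}-P)^{-1}e_1, \tag{A.9}$$
and is deterministic. Moreover $A(s_\infty)v=v-(1-e^{-h}-he^{-h})e_1$, and the bracket is positive. Pairing with a left Perron vector gives $\operatorname{spr}A(s_\infty)<1$, so $\bar s$ and $\lambda$ exist.

For large fixed $K$, the event $\{S_{\tau+K}\le\bar sn\text{ or }I_{\tau+K}=0\}$ has probability as close to one as we wish for all large $n$. On it, the conditional mean of $|I_{\tau+K+k}|$ given the history to time $\tau+K$ is $O(n\lambda^{2k})$. By (A.1), the variables
$$\sum_{k\ge0}\lambda^{-k}\big(|I_{\tau+k}|/n+|\zeta_{\tau+k}|/\sqrt n\big)$$
are therefore tight. Repeating the coupling with them included gives (A.7). ∎

We work on this coupling from now on. A conclusion that holds almost surely along every such subsequence gives the corresponding $o_{\mathbb P}$ or $O_{\mathbb P}$ statement for the full sequence.

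### A.3 Filtering intensity bounds

For the filter run at $\theta$, define
$$\nu_t=\sum_{j=0}^t|\Phi_{t,j}|\,|\zeta_j|,\qquad\omega_t=\min\Big\{1,\ |\theta-\theta^*|+\frac1n\sum_{s\le t}\nu_s\Big\}.$$
On $\mathcal E_n$ we have $\nu_{t-1}\le C\nu_t$ and $|\hat I_{t-1}|\le C|\hat I_t|$.

**Lemma 3.** *On $\mathcal E_n$, for all $\theta\in\Theta$, $t\ge1$ and $\ell$,*
$$|\hat u_t-u_t|+n^{-1}\big(|\hat S_t-S_t|+|\hat I_t-I_t|+|\hat N_t-n|\big)\le C\omega_t, \tag{A.10}$$
$$|\hat I_t-I_t|+|y_t-\mu_t|\le C\big(\omega_t|\hat I_t|+\nu_t\big), \tag{A.11}$$
$$|\hat I_t|\le C\big(\mu_t^{(\ell)}+\nu_t\big). \tag{A.12}$$

*Proof.* For $j>m_0$, iterate the recursion for $I$ over the $m_0$ steps ending at $j-1$. This writes $I_{j-1}$ as a nonnegative vector with comparable entries, plus an error $O(\sum_{s=j-m_0}^{j-1}|\zeta_s|)$. Since $y_j=M(u_{j-1})I_{j-1}+O(|\zeta_j|)$ and some channel leads to an infected compartment,
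$$|I_{j-1}|\le C|z_j|+C\sum_{s=(j-m_0)_+}^j|\zeta_s| .$$
This also holds for $1\le j\le m_0$, because $\zeta_0$ contains $I_0$. Multiply by $|\Phi_{t,j}|$, sum over $j$, and use (A.3) and (A.4):
$$\sum_{j=1}^t|\Phi_{t,j}|\,|I_{j-1}|\le C\big(|\hat I_t|+\nu_t\big). \tag{A.13}$$

Let $\delta_t=|\theta-\theta^*|+\max_{s\le t}|\hat u_s-u_s|$, which is at most $C$. At $\theta^*$, the true counts satisfy $I_t=H(u_{t-1})I_{t-1}+Ly_t+O(|\zeta_t|)$. Subtract this from line 4 of Algorithm 1 and use $|y_t|\le C|I_{t-1}|+|\zeta_t|$:
$$\hat I_t-I_t=H(\hat u_{t-1})(\hat I_{t-1}-I_{t-1})+f_t,\qquad|f_t|\le C\big(\delta_{t-1}|I_{t-1}|+|\zeta_t|\big).$$
By (A.13), $|\hat I_t-I_t|\le C(\delta_{t-1}|\hat I_t|+\nu_t)$.

The same bound holds for $|y_t-\mu_t|$ and for the increments of $\hat S-S$ and $\hat N$ at time $t$. Indeed, each is at most $C(\delta_{t-1}|I_{t-1}|+|\hat I_{t-1}-I_{t-1}|+|\zeta_t|)$.

On the range allowed by Lemma 1, $\hat u$ is a Lipschitz function of $(\theta,\hat S/n,\hat I/n,\hat N/n)$. Summing the increments gives
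$$\delta_t\le C|\theta-\theta^*|+\frac Cn\sum_{s\le t}\nu_s+\frac Cn\sum_{s=1}^t\delta_{s-1}|\hat I_s| .$$
Since $\sum_s|\hat I_s|\le Cn$, Gronwall's inequality gives $\delta_t\le C\omega_t$. This proves (A.10) and (A.11).

By (A.11), $|I_s|\le C(|\hat I_s|+\nu_s)$, and so $|\hat I_{s+1}|\le C(|\hat I_s|+\nu_{s+1})$. Iterate this $m_0+1$ times and apply (A.5) to obtain (A.12). For $t\le m_0$, iterate back to $|\hat I_0|\le\nu_0$ instead. ∎

**Lemma 4.** *There are a closed ball $U$ in $\Theta$ centred at $\theta^*$ and constants $\eta>0$, $\lambda_1<1$ such that, in a major outbreak, for large $n$ and all $\theta\in U$,*
$$|\hat I_t|\le Z\rho^t,\qquad|\hat I_{\tau+k}|\le Zn\lambda_1^{|k|},\qquad\sum_t\nu_t\le Zn^{1-\eta}.$$
*Moreover*
$$|y_{\tau+k}-\mu_{\tau+k}(\theta^*)|\le Zn\varepsilon_n\lambda_1^{|k|}. \tag{A.14}$$

*Proof.* Fix $\varsigma\in(\max(\sigma,\sqrt\rho),\rho)$ and put $\epsilon=(\bar s-s_\infty)/3$. Choose $U$ so small that on it $\sigma(\theta)\le\varsigma$, $\operatorname{spr}A(\bar s)\le\lambda^2$, and $C|\theta-\theta^*|\le\epsilon$ for the constant in (A.10).

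By (A.3) and (A.6), $|\hat I_t|\le Z\rho^t$ and $\nu_{\tau+k}\le Z\,\Xi\,\varsigma^k$ for all $k$, where $\Xi=\varsigma^\tau\le n^{1-\eta}$. At $\theta^*$, (A.6) and (A.7) give the same bound with $\varsigma_*$ in place of $\varsigma$ and $\Xi=n\varepsilon_n$. In both cases $\sqrt n=O(\Xi)$ and $\Xi=o(n)$.

Choose $K\ge0$ with $s_K<s_\infty+\epsilon$. We show by induction that $\hat u_t\le\bar s$ for $t\ge\tau+K$. Suppose this holds at all times in $[\tau+K,t)$. Then $|\Phi_{s,j}|=O(\lambda^{2(s-j)})$ for $\tau+K\le j\le s\le t$. Splitting $\nu_s$ at time $\tau+K$ and using (A.7),
$$\nu_s\le Z\,\Xi\,\lambda^{s-\tau}\qquad(\tau+K\le s\le t),$$
with $Z$ independent of $t$. By (A.10), $\hat u_t\le S_{\tau+K}/n+\epsilon+Z\Xi/n\le\bar s$ for large $n$. This completes the induction.

Hence $\nu_{\tau+k}\le Z\,\Xi\,\lambda_1^{|k|}$, with $\lambda_1=\max(\lambda,1/\varsigma_*)$. The same splitting in (A.3) bounds $\hat I_{\tau+k}$. At $\theta^*$ we get $\omega_t\le Z\varepsilon_n$, and (A.14) follows from (A.11). ∎

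**Lemma 5.** *Let $\theta^*$ be interior, and shrink $U$ to lie in the interior of $\Theta$. Let a prime denote the derivative in $\theta$ along a unit vector. In a major outbreak, for large $n$, $\theta\in U$ and $t=\tau+k$,*
$$\pm\hat I_t'\le Z(1+k_+)\hat I_t,\qquad\pm\mu_t'\le Z(1+k_+)\mu_t,\qquad|\hat S_t'|+|\hat N_t'|\le Z\min(\rho^t,n).$$

*Proof.* Let $\Gamma_t=1+\max_{s\le t}|\hat u_s'|$. Since supports are constant, $\pm H(\hat u_t)'\le C\Gamma_tH(\hat u_t)$, and similar bounds hold for $M$ and $L$. Differentiating line 4 gives
$$\pm\hat I_t'\le C\Gamma_{t-1}Q_t,\qquad Q_t=\sum_{j=1}^t\Phi_{t,j}\hat I_j .$$

We claim that $Q_t\le(Z+k_+)\hat I_t$. We always have $\Phi_{t,j}\hat I_j\le\hat I_t$, which settles $t\le Z$.

For $Z<t\le\tau$, (A.3) and Lemma 4 give $|Q_t|\le Z\rho^t$. Every entry of $\hat I_t$ is at least $\rho^t/Z$. To see this, use $\hat I_t\ge\Phi_{t,j}z_j$, where $j$ is the largest time not exceeding $t-m_0$ at which (A.8) applies.

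For $t>\tau$, we have $Q_t\le\Phi_{t,\tau}Q_\tau+k\hat I_t\le(Z+k)\hat I_t$. This proves the claim.

The first two assertions thus hold with an extra factor $\Gamma_{t-1}$. By lines 3 and 5, the increments of $\hat S'$ and $\hat N'$ at time $t$ are at most $Z\Gamma_{t-1}(1+k_+)(|\hat I_t|+|y_t|)$ in absolute value. Hence
$$\Gamma_t\le C+\frac Zn\sum_{s=1}^t\Gamma_{s-1}\big(1+(s-\tau)_+\big)\big(|\hat I_s|+|y_s|\big).$$
By Lemmas 2 and 4 and Gronwall's inequality, $\Gamma_t\le Z$. All three assertions follow. ∎

### A.4 Bounds on the deviance

We use the inequalities $(\sqrt y-\sqrt\mu)^2\le d(y,\mu)\le(y-\mu)^2/\mu$. By the first and Cauchy–Schwarz, any two nonnegative sequences with sums $O(n)$ satisfy
$$\Big(\sum|y-\mu|\Big)^2\le Cn\sum d(y,\mu). \tag{A.15}$$

**Lemma 6.** *On $\mathcal E_n$, for all $\theta\in\Theta$,*
$$D(\theta)\le Cn|\theta-\theta^*|^2+C(\log n+t^\dagger)\sum_t\nu_t. \tag{A.16}$$
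*If $\sigma(\theta)>1+C(\log n)/T$, then also*
$$D(\theta)\ge cn\big(\sigma(\theta)-1\big)-C\sum_t|y_t|. \tag{A.17}$$

*Proof.* Write $y,\mu$ for $y_t^{(\ell)},\mu_t^{(\ell)}$. By (A.11) and (A.12), $|y-\mu|\le C(\omega_t\mu+\nu_t)$. There are two cases.

- If $\nu_t\le\mu$, then $d(y,\mu)\le C(\omega_t^2\mu+\nu_t)$.
- If $\nu_t>\mu$, then $y\le C\nu_t$. A nonzero $y$ requires $t\le t^\dagger$, and $y\le n$. So (A.5) gives $d(y,\mu)\le C\nu_t(\log n+t^\dagger)$.

Sum these bounds and use $\omega_t^2\le2|\theta-\theta^*|^2+2n^{-1}\sum_s\nu_s$ to obtain (A.16).

For (A.17), note that $H(u)\ge uH(1)$. If $\hat u_s\ge\sigma(\theta)^{-1/2}$ for all $s<t$, then $|\hat I_t|\ge c\,\sigma(\theta)^{t/2}$. Since $|\hat I_t|\le Cn$, there is a time $t\le C\log n/(\sigma(\theta)-1)$ at which $\hat u_t<\sigma(\theta)^{-1/2}$. By the hypothesis on $T$, we may take $t+m_0+1\le T$.

Lines 1, 3 and 5 of Algorithm 1, followed by (A.5), give
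$$cn\big(\sigma(\theta)-1\big)\le n(1-\hat u_t)\le C\sum_{s\le t}\big(|\hat I_s|+|y_s|\big)\le C\sum_{s\le T}\big(|\mu_s|+|y_s|\big).$$
Finally, use $d(y,\mu)\ge\mu/2-y$. ∎

**Lemma 7.** *Fix $\theta$. In a minor outbreak, $D(\theta)\le Z$ if $\sigma(\theta)<1$, and $D(\theta)=o(n)$ if $\sigma(\theta)=1$.*

*Proof.* By Lemma 2(i) and (A.5), $D(\theta)\le Z+C\sum_t|\hat I_t|$. If $\sigma(\theta)<1$, apply (A.3).

If $\sigma(\theta)=1$, then (A.3) gives $|\hat I_t|\le Z$. Fix a small $\epsilon>0$. If $S_0-\hat S_t$ ever reaches $\epsilon n$, it overshoots by at most $Z$. From then on $\hat u_t\le\hat S_t/\hat N_t\le1-c\epsilon$, by Lemma 1. Since $\operatorname{spr}H(1-c\epsilon)<1$, the remaining sum of the $|\hat I_t|$ is bounded in $n$. Hence $S_0-\hat S_\infty\le\epsilon n+O(1)$. Now use (A.2) and let $\epsilon\downarrow0$. ∎

### A.5 Convergence of maximum PAL estimators

We couple the $J$ communities independently.

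*Proof of Theorem 1.* In cases (a) and (b), the total deviance at $\theta^*$ is $o(n)$, by (A.16) and Lemmas 4 and 7. Hence $D(\hat\theta_n)=o(n)$ in a fixed major community. By (A.15),
$$\sum_{t\le T}|y_t-\mu_t(\hat\theta_n)|=o(n).$$

Let $\theta$ be a limit point of $\hat\theta_n$. Pass to a subsequence along which $\hat\theta_n\to\theta$ and $n^{-1}(\hat S,\hat I)_{\tau+k}$ converges for every $k$. The correction terms in lines 4 and 5 are $o(n)$. The limit therefore solves (5.1) at $\theta$, with the same report curve $\bar y$ as the data. By (A.5) and (A.6),
$$n-\hat S_{\tau+k}+|\hat I_{\tau+k}|\le C\sum_{s\le\tau+k}|\hat I_s|\le C\sum_{s\le\tau+k+m_0+1}|\mu_s|\le Zn\rho^k+o(n).$$
So the limit is a wave, and $\theta\in\Theta^*$.

For (c), fix $\theta'$ with $\sigma(\theta')<1$. In a major community, (A.3), (A.6) and (A.7) give $\sum_t\nu_t\le Z\sqrt n\log^2n$ at $\theta'$. By (A.16) and Lemma 7, the total deviance at $\theta'$ is at most $CnJ_+|\theta'-\theta^*|^2+o(n)$.

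By (A.17), either $\sigma(\hat\theta_n)\le1+C(\log n)/T$, or the total deviance at $\hat\theta_n$ is at least $cnJ_-(\sigma(\hat\theta_n)-1)-Z$. Compare the two bounds, let $n\to\infty$, and then let $|\theta'-\theta^*|\downarrow\Delta_*$. ∎

*Proof of Corollary 1.* Sufficiency is Theorem 1(b). If $\sigma>1$, choose $J$ with $(J-1)(\sigma-1)>C_1\Delta_*^2$. The event $\{J_+=1\}$ has positive limiting probability, and on it Theorem 1(c) keeps $\sigma(\hat\theta_n)$ away from $\sigma$.

The function $\sigma(\cdot)$ is continuously differentiable, being a simple eigenvalue. Near the point in the statement we therefore have $\Delta_*=O(\sigma-1)$, so $J=2$ suffices there. ∎

*Proof of Theorem 2.* Put $\Delta_n=|\hat\theta_n-\theta^*|$, which tends to zero by the proof of Theorem 1. Suppose that $\Delta_n/\varepsilon_n\to\infty$ along a subsequence. Write $\hat\mu=\mu(\hat\theta_n)$ and $\mu^*=\mu(\theta^*)$, and note that
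$$d(y,\hat\mu)-d(y,\mu^*)=d(\mu^*,\hat\mu)+(y-\mu^*)\log(\mu^*/\hat\mu).$$
Sum over $t\le T$, channels and major communities. The left side is at most $Z$, by the definition of $\hat\theta_n$ and Lemma 7. Lemma 5 gives $|\log(\mu^*/\hat\mu)|\le Z(1+k_+)\Delta_n$ at time $\tau+k$. With (A.14),
$$\sum d(\mu^*,\hat\mu)\le Z+Zn\varepsilon_n\Delta_n=o(n\Delta_n^2).$$
By (A.15) and (A.14), both $\sum|\hat\mu-\mu^*|$ and $\sum|y-\mu^*|$ are $o(n\Delta_n)$.

In one major community, take the difference between the filters at $\hat\theta_n$ and $\theta^*$ at time $\tau+k$, and divide by $n\Delta_n$. By Lemma 5, along a further subsequence these quotients converge for every $k$, and $(\hat\theta_n-\theta^*)/\Delta_n$ tends to a unit vector $d\theta$.

By (A.10) and Lemma 4, the scaled filter converges to the wave uniformly for $\theta$ between $\theta^*$ and $\hat\theta_n$. The correction terms in lines 4 and 5 are $o(n\Delta_n)$ at both ends of this segment. The limit of the quotients therefore solves the linearisation of (5.1), with $d\bar y\equiv0$. It satisfies the growth conditions of a variation by Lemma 5. This contradicts Assumption 3. ∎

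### A.6 Sharpness of the slow rate

In this section we take the PAL for SIR with reported infections, and drop stars from $\beta,a,q$. Fix a wave given by Lemma 2, and put $\Lambda_k=s_{k-1}-s_k$.

As $k\to-\infty$, $i_k/i_{k-1}=\rho+O(\rho^k)$, so $i_k=\iota\rho^k(1+O(\rho^k))$ for some $\iota>0$. As $k\to\infty$, both $i_k/i_{k-1}$ and $\Lambda_k/\Lambda_{k-1}$ tend to $\lambda_\infty=a+\beta s_\infty<1$.

We linearise Algorithm 1 along the wave, holding the data fixed. Line 5 gives $\hat N_t=n+\sum_{s\le t}y_s-q(S_0-\hat S_t)$. In terms of $X_k=(x_k,di_k)$, where $x_k=-ds_k$, the linearised equations are
$$\begin{aligned}
d\Lambda_k&=\beta s_k\,di_{k-1}+\big(q\beta s_ki_{k-1}-1+e^{-\beta i_{k-1}}\big)x_{k-1}+s_ki_{k-1}\,d\beta,\\
x_k&=x_{k-1}+d\Lambda_k,\qquad di_k=a\,di_{k-1}+(1-q)\,d\Lambda_k .
\end{aligned} \tag{A.18}$$
The wave does not depend on $q$, so we may vary $q$ in (A.18), with $\sigma=\rho-q\beta$.

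**Lemma 8.** *For $q\in[0,q_2]$, the system (A.18) has a solution $X^1$ with $d\beta=0$ and a solution $X^2$ with $d\beta=q$ such that, as $k\to-\infty$,*
$$\sigma^{-k}X_k^1\to\Big(\frac\beta{\sigma-1},\,1\Big),\qquad\rho^{-k}X^2_k\to\iota\Big(\frac1{\rho-1},\,\frac{1-q}\beta\Big).$$
*A solution with $d\beta=0$ that is $o(\sigma^k)$ as $k\to-\infty$ vanishes. The function*
$$F(q)=\sum_{k\in\mathbb Z}\frac{d\Lambda_k^1\,d\Lambda_k^2}{\Lambda_k}$$
*has finitely many zeros in $[0,q_2]$.*

*Proof.* Let $q$ range over a thin complex neighbourhood of $[0,q_2]$, on which $|\sigma|$ stays in a compact subset of $(1,\rho^2)$. As $k\to-\infty$, (A.18) reads
$$X_k=(G+E_k)X_{k-1}+d\beta\,\big[\iota\rho^{k-1}(1,1-q)^\top+O(\rho^{2k})\big],\qquad G=\begin{pmatrix}1&\beta\\0&\sigma\end{pmatrix},$$
where $E_k=O(\rho^k)$ and all coefficients are polynomial in $q$. The matrix $G$ is diagonalisable, so a product of $j$ successive matrices $G+E_k$ with $k\le0$ is $O(|\sigma|^j)$. This proves the uniqueness claim.

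Let $\chi$ be $\sigma$ or $\rho$, and let $\bar x$ be the corresponding limit in the statement. Substitution shows that $\chi^k\bar x$ solves the equation with the error terms deleted. It therefore suffices for $Y_k=X_k-\chi^k\bar x$ to solve
$$Y_k=\sum_{j\le k}G^{k-j}\big(E_jY_{j-1}+f_j\big),$$
where $f_j=O(|\chi\rho|^j)$ is analytic in $q$. Since $|\sigma|<|\chi|\rho$, the right side is a contraction in the norm $\sup_{k\le-K}|\chi\rho|^{-k}|Y_k|$ for large $K$, uniformly in $q$. Its iterates converge to a solution analytic in $q$, which (A.18) extends to all $k$. In particular, the terms of $F$ are $O(|\sigma|^k)$ as $k\to-\infty$.

For the other tail, fix $\lambda_\infty<\lambda'<\sqrt{\lambda_\infty}$. Take the neighbourhood so thin that $a+|1-q|\beta s_k\le\lambda'$ for large $k$. For such $k$,
$$|di_k|\le\lambda'|di_{k-1}|+O\big(i_{k-1}(1+|x_{k-1}|)\big),\qquad|d\Lambda_k|\le\beta|di_{k-1}|+O\big(i_{k-1}(1+|x_{k-1}|)\big).$$
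Gronwall's inequality, applied to $\beta|di_k|+(1-\lambda')|x_k|$, shows that $x_k$ is bounded. Hence $d\Lambda_k=O(\lambda'^k)$. Since $\lambda'^2<\lambda_\infty$, the series converges uniformly and $F$ is analytic.

At $q=0$ we have $\sigma=\rho$, and uniqueness gives $X^2=(\iota/\beta)X^1$. Thus
$$F(0)=\frac\iota\beta\sum_k\frac{(d\Lambda^1_k)^2}{\Lambda_k}>0.$$
So $F$ is not identically zero, and has finitely many zeros in $[0,q_2]$. ∎

*Proof of Theorem 3.*

*The exceptional set.* Fix a sequence of population sizes along which the scaled and shifted latent path converges in law. This fixes the law of the wave given survival, and that law does not depend on $q$. Call $q\in(0,q_2)$ exceptional if $F(q)=0$ almost surely. There are only finitely many such $q$, since otherwise $F$ would almost surely vanish on a countably infinite set.

Take any other $q\in(0,q_2)$. Then $\sigma^2>\rho$, and $n\varepsilon_n$ is comparable with $\sigma^\tau$. Suppose the conclusion fails. Along a further subsequence, on the coupling of Lemma 2, we then have $n|\hat\theta_n-\theta^*|=o(\sigma^\tau)$ almost surely when all $J$ branching processes survive.

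*The error of the filter at $\theta^*$.* By (A.3) and (A.6), $\nu_t\le Z\sigma^t$. By (A.10), the errors $\hat S_t-S_t$, $\hat I_t-I_t$ and $n(\hat u_t-u_t)$ are all $O(Z\sigma^t)$. Put $\xi_t=I_t-y_t-H(u_{t-1})I_{t-1}$, so that $|\xi_t|\le|\zeta_t|$. Since $1-\hat u_t\le Z\rho^t/n$,
$$\hat I_t-I_t=\sigma(\hat I_{t-1}-I_{t-1})-\xi_t+O(Z\sigma^t\rho^t/n).$$
Dividing by $\sigma^t$, summing, and using dominated convergence gives, for fixed $k$,
$$\sigma^{-\tau-k}(\hat I_{\tau+k}-I_{\tau+k})=V+O(Z\rho^k)+o(1). \tag{A.19}$$
Here $V=-\sum_{t\ge1}\sigma^{-t}(I_t-y_t-\sigma I_{t-1})$, computed from the branching process.

By (A.6) and (A.7), $\sum_t|\zeta_t|=o(\sigma^\tau)$. In particular $\hat N_t-n=-q(S_t-\hat S_t)+o(\sigma^\tau)$. Every subsequential limit of $\sigma^{-\tau}(S-\hat S,\hat I-I)_{\tau+k}$ therefore solves (A.18) with $d\beta=0$, and is $O(\sigma^k)$ as $k\to-\infty$.

For such a limit, (A.19) gives $\sigma^{-k}di_k\to V$. Summing $d\Lambda_j$ over $j\le k$ then gives $\sigma^{-k}x_k\to V\beta/(\sigma-1)$. By Lemma 8 the limit is $VX^1$. Hence
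$$\sigma^{-\tau}\big(\mu_{\tau+k}(\theta^*)-y_{\tau+k}\big)\to qV\,d\Lambda_k^1. \tag{A.20}$$

*The variable $V$ is nonzero on survival.* The terms of its series are orthogonal, with variances of order $(\rho/\sigma^2)^t$. So $V$ has finite positive variance. Given the branching process up to time $t$, $V$ is a constant plus $\sigma^{-t}$ times a sum of $I_t$ independent copies of its one-ancestor version. By the central limit theorem, the largest atom of such a sum tends to zero as the number of terms grows. Since $I_t\to\infty$ on survival, $\mathbb P(V=0,\text{ survival})=0$.

*The score equation.* By Lemma 5, every subsequential limit of $n^{-1}\partial_\beta(-\hat S,\hat I)_{\tau+k}$, evaluated at $\hat\theta_n$, solves (A.18) with $d\beta=1$. It is $O(\rho^k)=o(\sigma^k)$ as $k\to-\infty$, so by Lemma 8 it equals $X^2/q$. Thus
$$\partial_\beta\log\mu_{\tau+k}(\hat\theta_n)\to\frac{d\Lambda_k^2}{q\Lambda_k}. \tag{A.21}$$

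Since $\hat\theta_n$ is eventually interior,
$$\sum_{\text{communities}}\ \sum_{t\le T}\big(\mu_t(\hat\theta_n)-y_t\big)\,\partial_\beta\log\mu_t(\hat\theta_n)=0 .$$
Lemmas 4 and 5 justify differentiating term by term. They also show that replacing $\mu_t(\hat\theta_n)$ by $\mu_t(\theta^*)$ in the first factor changes the sum by at most $Zn|\hat\theta_n-\theta^*|=o(\sigma^\tau)$.

Divide by $\sigma^\tau$ and apply (A.20) and (A.21), with domination from (A.14) and Lemma 5. We obtain
$$\sum_{j=1}^JV_jF_j(q)=0$$
almost surely when all $J$ processes survive. Given that event, the summands are independent and identically distributed, so each must vanish almost surely. As $V_j\ne0$, this makes $q$ exceptional, a contradiction. ∎

### A.7 Identifiability

*Proof of Proposition 1.* We have $M(u)=q\beta u$ for incidence and $M(u)=q(a+\beta u)$ for prevalence. In either case a report curve determines three numbers:

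- the limit $\rho(\theta)=a+\beta$ of $\bar y_{k+1}/\bar y_k$ as $k\to-\infty$;
- the limit $\lambda_\infty=a+\beta e^{-h}$ of the same ratio as $k\to\infty$, where $h$ solves (A.9);
- the total $\sum_k\bar y_k$, which is $q(1-e^{-h})$ for incidence and $q(1-e^{-h})/(1-a)$ for prevalence.

By (A.9), $\rho(\theta)-\lambda_\infty=(1-a)h$ and
$$\frac{\rho(\theta)-1}{\rho(\theta)-\lambda_\infty}=\frac1{1-e^{-h}}-\frac1h .$$
The right side has derivative $h^{-2}-(2\sinh(h/2))^{-2}>0$. So $h$, and then $a$, $\beta$ and $q$, are smooth functions of the three numbers. This proves $\Theta^*=\{\theta^*\}$.

Now take a variation with $d\bar y\equiv0$. The sequence $di_k$ is summable. Summing the linearised equations gives the linearisation of (A.9), which has a unique solution since $R_0e^{-h}<1$. So $ds_k$ tends to the differential of $s_\infty$, and the differential of the total is $\sum_kd\bar y_k=0$.

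Next, $d\log i_k=-d\log M(\bar u_k)$ has finite limits as $k\to\pm\infty$, so its increments tend to zero at both ends. These increments equal $d\log(a+\beta\bar u_{k-1})$, whose limits are $d\rho/\rho$ and $d\lambda_\infty/\lambda_\infty$. All three numbers therefore have zero differential, and $d\theta=0$. ∎
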